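# A Formula for the Distance to Ill-Conditioning of Variational Inequalities with Restricted Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

Variational inequalities with closed solution sets are studied in a real Banach space, the right-hand side being confined to a set $\Omega$ which clusters at $0$. Their distance to the whole set of ill-conditioned inequalities, measured by the uniform plus the Lipschitz norm of the operators, is computed exactly when $\Omega$ is a neighborhood of $0$. The same value is obtained whenever the part of $\Omega$ in each ball about $0$ separates points, provided that the solution mapping is continuous in the interior of its domain, or that the operator is monotone and hemicontinuous on a convex subset of a reflexive space. The separation condition is necessary for this to hold over all constraint sets. Within the restricted class introduced by Zolezzi, his lower bound by the reciprocal of the condition number is shown to be an equality for operators continuous at $0$.

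Keywords: Variational inequalities, condition number theorems, distance to ill-conditioning, Lipschitz set-valued mappings.

2020 Mathematics Subject Classification: 49J40, 49K40, 49J53, 90C31.

## 1. Introduction

We study variational inequalities on a closed subset $K$ of a Banach space $X$, whose right-hand side varies in a prescribed set $\Omega\subset X^*$. Such a problem is ill-conditioned when its solutions fail to depend in a Lipschitz way on small right-hand sides from $\Omega$. Our purpose is to compute how much the operator must be changed for this to happen.

The starting point is Zolezzi's theorem [12, Theorem 3.8], which bounds the distance to ill-conditioning from below by the reciprocal of the condition number. It requires $\Omega$ to be a ball. It also confines both the given and the perturbed problem to a class with *property Z*, which reduces them to equations near the origin. An upper bound by a multiple of the reciprocal, under smoothness and selection hypotheses, is recorded in [12, Theorem 5.1]. Two-sided estimates for a different condition number are given in [13].

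The closest exact results are the radius theorems for metric regularity. The radius with respect to Lipschitz perturbations is the reciprocal of the regularity modulus in finite dimensions (Dontchev, Lewis and Rockafellar [2]), for continuous single-valued mappings (Ioffe [7]), and for mappings with closed graph between Asplund spaces (Gfrerer and Kruger [6]). These theorems concern a neighborhood of one point of the graph, and they let the right-hand side move in every direction. The loss of regularity they produce need not be visible from a smaller set $\Omega$, such as a cone of nonnegative loads. Stability of directional regularity is studied in [11], but we know of no exact distance formula for such sets.

Our main result is the formula
$$\operatorname{dist}(Q,IC)=\inf_{q\in X^*}\Big\{\|q\|+\frac1{c(q)}\Big\},$$
where $IC$ is the set of all ill-conditioned inequalities and $c(q)$ is the Lipschitz modulus at $q$ of the unrestricted solution mapping. Solution sets are assumed closed, and property Z is not used. Nothing more is needed if $\Omega$ is a ball.

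The right side does not involve $\Omega$. For continuous solution mappings, and for monotone hemicontinuous problems on convex sets in reflexive spaces, we prove that the formula persists as soon as the arbitrarily small elements of $\Omega$ separate the points of $X$. This condition on $\Omega$ cannot be weakened if all sets $K$ are allowed. If $K=X$, it can be omitted.

Section 2 fixes the notation. Section 3 contains the lower bound, which follows from a classical iteration. The formula and the sharpness of its hypotheses are the subject of section 4. In section 5 we return to the setting of [12] and turn its two-sided estimate into an equality. All proofs are given in section 6.

## 2. Notation, definitions and assumptions

Let $X$ be a real Banach space, let $K\subset X$ be nonempty and closed, and let $\Omega\subset X^*$ contain $0$ as a cluster point. We write $B(x,r)$ for open balls in $X$, and $B_s$ for the open ball in $X^*$ with center $0$ and radius $s$. We agree that $1/0=+\infty$, $1/(+\infty)=0$ and $\inf\emptyset=+\infty$.

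Given $A\colon K\to X^*$ and any $p\in X^*$, let $S(p)$ be the set of all $u\in K$ such that
$$\langle A(u)-p,x-u\rangle\ge0\quad\text{for all }x\in K.\tag{1}$$
The family of these problems with $p\in\Omega$ is denoted by $Q=(A,K,\Omega)$. Put
$$N(u)=\{n\in X^*:\langle n,x-u\rangle\le0\text{ for all }x\in K\}.$$
Then $S^{-1}(u)=A(u)+N(u)$, which is convex and weak\* closed.

For $g\colon K\to X^*$ let $Q+g=(A+g,K,\Omega)$. Its solution mapping $S_g$ satisfies
$$u\in S_g(p)\iff u\in S(p-g(u)).\tag{2}$$
As in [12], we set
$$\operatorname{dist}(Q,Q+g)=\|g\|_\infty+\operatorname{Lip}g,\tag{3}$$
the uniform norm and the Lipschitz constant being taken on $K$.

Let hausd be the Pompeiu-Hausdorff distance, with value $+\infty$ if either set is empty. For $U\subset X^*$ put
$$\operatorname{Lip}(S;U)=\sup\Big\{\frac{\operatorname{hausd}[S(p'),S(p'')]}{\|p'-p''\|}:p',p''\in U,\ p'\ne p''\Big\},$$
and define
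$$\operatorname{cond}Q=\lim_{\delta\downarrow0}\operatorname{Lip}(S;\Omega\cap B_\delta),\qquad c(q)=\lim_{\delta\downarrow0}\operatorname{Lip}(S;q+B_\delta),\qquad \ell(s)=\operatorname{Lip}(S;B_s).$$
The first quantity is the condition number of [12]. For fixed $K$ and $\Omega$, the problems with finite condition number form the set $WC$, and the others form $IC$. We have $\operatorname{cond}Q\le c(0)$, with equality if $\Omega$ is a neighborhood of $0$.

By subdividing segments one sees that $\ell(s)=\sup\{c(q):q\in B_s\}$. Hence
$$R(Q):=\inf_{q\in X^*}\Big\{\|q\|+\frac1{c(q)}\Big\}=\inf_{s>0}\Big\{s+\frac1{\ell(s)}\Big\}.\tag{4}$$
This number depends only on $A$ and $K$. To treat the two terms of (3) separately we introduce
$$\rho(s)=\inf\{\operatorname{Lip}g:\|g\|_\infty<s,\ Q+g\in IC\},$$
so that
$$\operatorname{dist}(Q,IC)=\inf_{s>0}\{s+\rho(s)\}.\tag{5}$$

We say that $Q$ has *closed solution sets* if $S(p)$ is closed, possibly empty, for every $p\in X^*$. This is true whenever $A$ is continuous.

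## 3. Lower bound

The following estimate places no restriction on $\Omega$ or on the perturbed problem.

**Theorem 3.1.** *Let $Q$ have closed solution sets. Then $\rho(s)\ge1/\ell(s)$ for every $s>0$, and*
$$\operatorname{dist}(Q,IC)\ge R(Q).$$
*More precisely, if $\operatorname{dist}(Q,\bar Q)<R(Q)$, then*
$$\operatorname{cond}\bar Q\le\frac1{R(Q)-\operatorname{dist}(Q,\bar Q)}.\tag{6}$$

We always have $R(Q)\le1/\operatorname{cond}Q$. The larger number is not a lower bound in general, even if $\Omega$ is a ball and $A(0)$ is kept fixed.

**Example 3.2.** Let $X=K=\mathbb R$, $\Omega=[-3,3]$, $0<\gamma<1/2$ and
$$A(x)=\min\{x,\ \gamma+|x-1|\}.$$
Then $S(p)=\{p\}$ for $p<\gamma$, while $S(\gamma)=\{\gamma,1\}$. Thus $\operatorname{cond}Q=1$, $c(\gamma)=+\infty$ and $R(Q)=\gamma$.

Take $g(x)=-\gamma\min\{1,|x|\}$. Then $1\in S_g(0)$, and $S_g(p)\subset(-\infty,0)$ for $p<0$. Hence $Q+g\in IC$, although $g(0)=0$ and $\operatorname{dist}(Q,Q+g)=2\gamma<1$. □

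## 4. The exact distance

For $\varepsilon>0$ let $H_\varepsilon$ be the weak\* closed linear span of $\Omega\cap B_\varepsilon$. We call $\Omega$ *total at $0$* if $H_\varepsilon=X^*$ for every $\varepsilon>0$. Equivalently, each set $\Omega\cap B_\varepsilon$ separates the points of $X$. Examples are cones with dense linear span and, when $X$ is separable, suitable sequences converging to $0$.

Our proof uses only the following weaker condition on the pair $(K,\Omega)$.

**(T)** If $\varepsilon>0$, $u\in K$, and $n+y\in N(u)$ for all sufficiently small $y\in H_\varepsilon$, then $n\in\operatorname{int}N(u)$.

Condition (T) holds in each of these cases:

- $\Omega$ is total at $0$, and $K$ is arbitrary;
- $K=X$, and $\Omega$ is arbitrary;
- $K$ is a smooth convex body, and no set $\Omega\cap B_\varepsilon$ lies on a line.

In the last two cases the premise of (T) is never met. We also consider two alternative hypotheses on the problem.

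**(C)** $S$ is continuous, with respect to hausd, at every interior point of $\{p:S(p)\neq\emptyset\}$.

**(M)** $X$ is reflexive, $K$ is convex, and $A$ is monotone and hemicontinuous (weakly continuous on segments).

The main result is the following.

**Theorem 4.1.** *Let $Q$ have closed solution sets. Suppose that one of the following holds:*

(a) *$\Omega$ is a neighborhood of $0$;*

(b) *conditions* (T) *and* (C) *are satisfied;*

(c) *conditions* (T) *and* (M) *are satisfied.*

*Then $\rho(s)=1/\ell(s)$ for every $s>0$, and*
$$\operatorname{dist}(Q,IC)=\inf_{q\in X^*}\Big\{\|q\|+\frac1{c(q)}\Big\}.\tag{7}$$

Under these hypotheses, the unrestricted inequality $\operatorname{dist}(Q,IC)\ge1/\operatorname{cond}Q$ is therefore true exactly when $\|q\|+1/c(q)\ge1/\operatorname{cond}Q$ for all $q$, and it is then an equality.

The perturbed operators in our proof need not be monotone or gradients. For the distance within such subclasses, in particular within convex minimization problems, we claim only the lower bound.

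Totality characterizes the sets $\Omega$ for which (7) holds whatever the constraints are.

**Theorem 4.2.** *The following are equivalent:*

(i) *$\Omega$ is total at $0$;*

(ii) *formula* (7) *holds for every $K$ and every $Q=(A,K,\Omega)$ which has closed solution sets and satisfies* (C).

*If* (i) *fails, there is a linear, strongly monotone problem on a line $K$, satisfying* (C), *with $R(Q)=1$ and $\operatorname{dist}(Q,IC)=+\infty$.*

**Example 4.3.** Let $K=X$ and let $A$ be a linear isomorphism. Then $\operatorname{dist}(Q,IC)=1/\|A^{-1}\|$ for every $\Omega$.

In the Euclidean plane take $A=\operatorname{diag}(\gamma,1)$ with $0<\gamma<1$, and let $\Omega$ be the second coordinate axis. Then $\operatorname{cond}Q=1$ and the distance is $\gamma$. Thus the distance is determined by a direction in which the right-hand side is not allowed to move. □

**Example 4.4.** Let $X=\mathbb R^n$ be Euclidean, $K=\mathbb R^n_+$, and let $A$ be a matrix with positive principal minors. Then $S$ is single-valued, continuous and piecewise linear (see [1]). For each index set $I$ there is a cone with nonempty interior on which $S(p)_I=A_{II}^{-1}p_I$ and the other coordinates vanish. These cones cover $\mathbb R^n$, so that $\ell(s)=\max_{I\ne\emptyset}\|A_{II}^{-1}\|$ for all $s$. Hence
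$$\operatorname{dist}(Q,IC)=\min_{I\neq\emptyset}\frac1{\|A_{II}^{-1}\|}$$
for every $\Omega$ which is total at $0$. This includes the set formed by $0$ and the points $(k^{-1},\dots,k^{-n})$, $k\in\mathbb N$. It also includes $\Omega=-\mathbb R^n_+$, on which $S$ is constant. □

**Example 4.5.** Totality alone does not give (7). Take $A$ and $K$ from Example 3.2, let $\Omega=[0,+\infty)$, and put $b=(1+\gamma)/2$.

Suppose that $\|g\|_\infty+\operatorname{Lip}g<b$. Then $A+g$ increases on $(-\infty,b]$, decreases on $[b,1]$ and increases on $[1,+\infty)$, with a Lipschitz inverse on each interval. Moreover $(A+g)(b)>0$. For small $p\ge0$, the set $S_g(p)$ is given by the first inverse if $(A+g)(1)>0$, and by all three otherwise. So $Q+g\in WC$, and $\operatorname{dist}(Q,IC)\ge b>R(Q)$. □

## 5. A condition number theorem

In this section $0\in K$ and $\Omega$ is a ball centered at $0$. We call $Q$ *centered* if, for every $\delta>0$, the set $S(p)$ is a nonempty closed subset of $B(0,\delta)$ for all sufficiently small $p$. In particular $S(0)=\{0\}$. Let $D_Q$ be the class of all centered problems $Q+g$ with $g(0)=0$.

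**Theorem 5.1.** *If $Q\in WC$ is centered, then*
$$\operatorname{dist}(Q,IC\cap D_Q)=\frac1{\operatorname{cond}Q}.$$

To compare this with [12], put $K^*=\{u\in K:\|u\|\le\delta^*\}$. A class has property Z if its operators agree at $0$ and each member satisfies the following conditions:

- $S(p)$ is a nonempty closed subset of $K^*$ for all sufficiently small $p$;
- $A(K^*)\subset\Omega$;
- each $u\in K^*$ belongs to $S(p)$ for only one $p\in\Omega$.

We require these for every sufficiently small $\delta^*>0$. The proof in [12] uses them in this way, and Example 3.2 with $\delta^*=2$ shows that a single value would not suffice.

A class with property Z which contains $Q$ is a subset of $D_Q$. Hence Theorem 5.1 contains [12, Theorem 3.8]. Let $Z^*$ be the set of all problems satisfying the three conditions above.

**Corollary 5.2.** *If $Q\in WC\cap Z^*$ and $A$ is continuous at $0$, then*
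$$\operatorname{dist}(Q,IC\cap Z^*)=\frac1{\operatorname{cond}Q}.$$

The upper bound in [12, Theorem 5.1] carries a factor $(L+M)C^*$, which is finite only for Lipschitz $A$. Corollary 5.2 replaces that factor by $1$. It also dispenses with the reflexivity of $X$, the conditions on its norm, the convexity and boundedness of $K$, and the selection hypothesis.

## 6. Proofs

The first lemma is the contraction argument of Nadler [10] and Lim [9], in the form familiar from the Lyusternik-Graves theorem (see [3, Chapter 5]).

**Lemma 6.1.** *Let $S$ have closed values on $B_s$, let $\ell(s)<a<+\infty$, and let $\lambda=\operatorname{Lip}g$ satisfy $a\lambda<1$. Let $u_0\in S_g(p)$ with $q_0=p-g(u_0)\in B_s$. Suppose that*
$$\|p'\|+\|g\|_\infty<s\qquad\text{or}\qquad\|q_0\|+\frac{\|p'-p\|}{1-a\lambda}<s.\tag{8}$$
*Then some $u\in S_g(p')$ satisfies $\|u-u_0\|\le a\|p'-p\|/(1-a\lambda)$.*

**Proof.** By (2), $u_0\in S(q_0)$. Put inductively $q_{n+1}=p'-g(u_n)$, and choose $u_{n+1}\in S(q_{n+1})$ with $\|u_{n+1}-u_n\|\le a\|q_{n+1}-q_n\|$. At each step
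$$\|q_{n+1}-q_n\|\le(a\lambda)^n\|p'-p\|.$$
Either condition in (8) keeps the points $q_n$ in a closed ball contained in $B_s$, so the construction continues.

The sequence $u_n$ converges to some $u\in K$ obeying the stated estimate, and $q_n\to q=p'-g(u)\in B_s$. Finally,
$$\operatorname{dist}[u,S(q)]\le\|u-u_n\|+a\|q_n-q\|\to0.$$
Hence $u\in S(q)$, that is, $u\in S_g(p')$. □

**Proof of Theorem 3.1.** Let $\|g\|_\infty<s$ and $\lambda=\operatorname{Lip}g<1/\ell(s)$. Choose $a>\ell(s)$ with $a\lambda<1$, and put $\delta=s-\|g\|_\infty$.

Lemma 6.1 with $u_0\in S(0)$ and $p=g(u_0)$ shows that $S_g(p')\neq\emptyset$ for $p'\in B_\delta$. Applied to arbitrary $p,p'\in B_\delta$ and $u_0\in S_g(p)$, it gives $\operatorname{Lip}(S_g;B_\delta)\le a/(1-a\lambda)$. Letting $a\downarrow\ell(s)$ we get
$$\operatorname{cond}(Q+g)\le\frac1{1/\ell(s)-\lambda}.\tag{9}$$
Thus $\rho(s)\ge1/\ell(s)$.

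If $\|g\|_\infty+\operatorname{Lip}g<R(Q)$, then (4) gives $1/\ell(s)\ge R(Q)-s>\operatorname{Lip}g$ for all $s$ slightly larger than $\|g\|_\infty$. Inserting this in (9) and letting $s\downarrow\|g\|_\infty$ proves (6). □

For the upper bounds we use the Bishop-Phelps order. Given $\lambda>0$, the *$\lambda$-order* on $X\times\mathbb R$ is
$$(u,t)\preceq(u',t')\iff\lambda\|u'-u\|\le t'-t.$$

**Lemma 6.2.** *Every element of a closed set $\Gamma\subset X\times[0,d]$ lies below a maximal element of $\Gamma$ in the $\lambda$-order.*

**Proof.** Put $f(u)=-\max\{t:(u,t)\in\Gamma\}$, with $f(u)=+\infty$ if there is no such $t$. This function is lower semicontinuous and bounded below. Given $(u_0,t_0)\in\Gamma$, Ekeland's principle [5] yields $u_1$ such that
$$f(u_1)+\lambda\|u_1-u_0\|\le f(u_0),\qquad f(u)+\lambda\|u-u_1\|>f(u_1)\quad\text{for }u\ne u_1.$$
Then $(u_1,-f(u_1))$ is the required element. □

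The next two lemmas use the following assumption.

**(H$_s$)** $S$ has nonempty closed values on $B_s$, and either $S$ is continuous on $B_s$ or (M) holds.

It implies that
$$p\mapsto\operatorname{dist}[x,S(p)]\ \text{ is lower semicontinuous on }B_s\text{ for every }x\in X.\tag{10}$$
This is clear if $S$ is continuous. Under (M), Minty's lemma (see [8, Chapter III]) says that $u\in S(p)$ iff $u\in K$ and $\langle A(x')-p,x'-u\rangle\ge0$ for all $x'\in K$. Thus $S$ has convex values. Moreover, if $p_n\to p$, every weak limit of points $u_n\in S(p_n)$ lies in $S(p)$. Reflexivity and weak lower semicontinuity of the norm now give (10).

By (10), the graph of $S$ over $B_s$ is closed in $B_s\times X$.

We first find infinitely many solutions, with right-hand sides on one segment, which must move at a rate of at least $1/\lambda$ when the right-hand side advances along that segment.

**Lemma 6.3.** *Assume* (H$_s$) *and $1/\ell(s)<\lambda<+\infty$. There are a segment $[q,q+dv]\subset B_s$ with $d>0$ and $\|v\|=1$, and sequences $t_k\in[0,d)$, $u_k\in S(q+t_kv)$, such that for every $k$*
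$$\lambda\operatorname{dist}[u_k,S(q+tv)]\ge t-t_k\quad\text{for }0\le t\le d,\tag{11}$$
$$\delta_k:=\inf_{j\ne k}\|u_j-u_k\|>0.\tag{12}$$

**Proof.** Suppose first that $S$ is continuous on $B_s$ or single-valued on $B_s$. Since $\lambda\ell(s)>1$, there are distinct $q,q'\in B_s$ and $u_0\in S(q)$ with
$$\lambda\operatorname{dist}[u_0,S(q')]>d:=\|q'-q\|.$$
Put $v=(q'-q)/d$ and
$$\Gamma=\{(u,t):0\le t\le d,\ u\in S(q+tv)\},\qquad h(u,t)=\lambda\operatorname{dist}[u,S(q')]-(d-t).$$
The set $\Gamma$ is closed. The function $h$ is continuous and nondecreasing in the $\lambda$-order. It is positive at $(u_0,0)$, and it vanishes at the points of $\Gamma$ with $t=d$. By Lemma 6.2 there is a maximal element $(u_1,t_1)$ at which $h>0$, and therefore $t_1<d$.

Let $(u_k,t_k)$ be maximal with $h(u_k,t_k)>0$. Then there is $(u,t)\in\Gamma$ with $t>t_k$ and $h(u,t)>0$. Indeed, if $S$ is continuous, we can take $(u,t)$ close to $(u_k,t_k)$. If $S(q+tv)=\{u(t)\}$, then $t\mapsto h(u(t),t)$ is lower semicontinuous by (10) with $x=u(d)$, and any $t$ slightly larger than $t_k$ will do. Let $(u_{k+1},t_{k+1})$ be a maximal element above $(u,t)$.

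We obtain maximal elements with $t_1<t_2<\dots<d$. Maximality gives (11) and shows that the points $u_k$ are distinct. If they have no convergent subsequence, (12) holds. Otherwise we pass to a convergent subsequence none of whose terms equals its limit, and (12) holds again.

In the remaining case (M) holds, and some $S(q)$ with $q\in B_s$ contains two points $x_0\ne x_1$. Choose a unit $v\in X^*$ with $\langle v,x_1-x_0\rangle=\|x_1-x_0\|$. Choose $0<d\le\lambda\|x_1-x_0\|/2$ with $q+dv\in B_s$. For $k\ge1$ put
$$t_k=0,\qquad u_k=x_0+2^{-k}(x_1-x_0)\in S(q).$$
Then (12) holds. If $t>0$ and $u\in S(q+tv)$, then (1) and monotonicity give $\langle v,u-x_1\rangle\ge0$. Hence
$$\|u-u_k\|\ge\langle v,x_1-u_k\rangle\ge\|x_1-x_0\|/2\ge d/\lambda,$$
which proves (11). □

The direction $v$ may be unrelated to $\Omega$. The next lemma is the main step. It converts the information along $v$ into a jump of the solution set between $0$ and an arbitrarily small element of $\Omega$. The size $r$ of the jump is fixed before $\varepsilon$ is chosen.

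**Lemma 6.4.** *Assume* (H$_s$) *and* (T). *Let $0<\lambda<\mu$, $r>0$, $\|v\|=1$ and $u_0\in S(p_0)$ satisfy*
$$p_0+tv\in B_s,\qquad\lambda\operatorname{dist}[u_0,S(p_0+tv)]\ge t\qquad\text{for }0\le t\le3\mu r.\tag{13}$$
*Then for every $\varepsilon>0$ there are $\omega\in\Omega$, $\beta\in X^*$, $w\in K$ and $\tau\in\mathbb R$ with*
$$0<\|\omega\|<\varepsilon,\qquad\|\beta\|<2\varepsilon,\qquad\mu\|w-u_0\|\le\tau\le2\mu r,\tag{14}$$
*such that $\operatorname{hausd}[S_g(0),S_g(\omega)]\ge r$ for every $g\colon K\to X^*$ satisfying*
$$g(u)=\beta-p_0-(\tau+\mu\|u-w\|)v\quad\text{on }K\cap B(w,r).\tag{15}$$

**Proof.** We use the $\mu$-order. For $z\in X^*$ put
$$\Gamma_z=\{(u,t):\mu\|u-u_0\|\le t\le3\mu r,\ u\in S(p_0+z+tv)\}.$$
Since $S^{-1}(u)=A(u)+N(u)$, for each fixed $(u,t)$
$$\{z:(u,t)\in\Gamma_z\}\ \text{ is convex and weak}^*\text{ closed.}\tag{16}$$

By (10), (13) and compactness of the intervals, there is $\eta\in(0,\varepsilon)$ with the following properties. For $z\in B_\eta$ we have $p_0+z+tv\in B_s$ whenever $0\le t\le3\mu r$, and
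$$\mu\operatorname{dist}[u_0,S(p_0+z+tv)]>t\quad\text{for }\mu r\le t\le3\mu r.$$
Thus, for $z\in B_\eta$, the set $\Gamma_z$ is closed and all its elements have $t<\mu r$. Let $E_z$ be its set of maximal elements. For $z,z'\in B_\eta$,
$$E_z\subset\Gamma_{z'}\ \text{ and }\ E_{z'}\subset\Gamma_z\quad\Longrightarrow\quad E_z=E_{z'}.\tag{17}$$
Indeed, by Lemma 6.2 each $e\in E_z\subset\Gamma_{z'}$ lies below some $e'\in E_{z'}\subset\Gamma_z$, and maximality of $e$ forces $e=e'$. The reverse inclusion is symmetric.

*Step 1.* We claim that there are $z\in B_\eta$, $(u_1,t_1)\in E_z$, $\omega\in\Omega\cap B_\varepsilon$ and $\sigma\in\{-1,1\}$ such that
$$u_1\notin S(p_0+z+t_1v+\sigma\omega).\tag{18}$$
Suppose not. By (16),
$$E_z\subset\Gamma_{z+\theta\omega}\quad\text{for all }z\in B_\eta,\ \omega\in\Omega\cap B_\varepsilon,\ |\theta|\le1.\tag{19}$$

Let $L$ be the set of all $y\in X^*$ such that $E_z=E_{z'}$ whenever $z,z'\in B_\eta$ and $z'-z\in\mathbb Ry$. A line meets $B_\eta$ in an interval. Hence $y\in L$ as soon as, for each $z\in B_\eta$, we have $E_{z+\theta y}=E_z$ for all sufficiently small $|\theta|$.

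By (17) and (19), $\Omega\cap B_\varepsilon\subset L$. The set $L$ is stable under scalar multiplication. If $y_1,y_2\in L$ and $|\theta|$ is small, then $E_z=E_{z+\theta y_1}=E_{z+\theta y_1+\theta y_2}$. So $L$ is a linear subspace.

Let $y$ be the weak\* limit of a net $y_i\in L$ with $\|y_i\|\le1$. Let $z\in B_\eta$, $2|\theta|<\eta-\|z\|$ and $z'=z+\theta y$. The points $z'$, $z+\theta y_i$ and $z'-\theta y_i$ lie in $B_\eta$. Therefore
$$E_z=E_{z+\theta y_i}\subset\Gamma_{z+\theta y_i},\qquad E_{z'}=E_{z'-\theta y_i}\subset\Gamma_{z'-\theta y_i}.$$
Passing to the limit by (16), we obtain $E_z\subset\Gamma_{z'}$ and $E_{z'}\subset\Gamma_z$. Thus $y\in L$ by (17).

The Krein-Šmulian theorem [4, V.5.7] states that a convex subset of $X^*$ is weak\* closed if its intersections with all closed balls about $0$ are. Hence $L$ is weak\* closed, and $H_\varepsilon\subset L$.

Since $(u_0,0)\in\Gamma_0$, there is some $(u,t)\in E_0$. It belongs to $E_y$ for all $y\in H_\varepsilon\cap B_\eta$. So $n=p_0+tv-A(u)$ satisfies $n+y\in N(u)$ for all these $y$. By (T), $n+\theta v\in N(u)$ for small $\theta>0$. As $t<\mu r$, we get $(u,t+\theta)\in\Gamma_0$, contrary to maximality. The claim is proved. Note that (18) forces $\omega\ne0$.

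*Step 2.* Put $\alpha=0$ if $\sigma=1$, and $\alpha=\omega$ if $\sigma=-1$. Then $\{\alpha,\alpha+\sigma\omega\}=\{0,\omega\}$. Put $\beta=\alpha-z$, so that $\|\beta\|<2\varepsilon$. Whatever $w$ and $\tau$ are, (2) and (15) give, for $u\in K\cap B(w,r)$,
$$u\in S_g(\alpha+y)\iff u\in S\big(p_0+z+(\tau+\mu\|u-w\|)v+y\big).\tag{20}$$
We choose $w$ and $\tau$ according to whether the problem
$$u\in B(u_1,r),\qquad u\in S\big(p_0+z+(t_1+\mu\|u-u_1\|)v+\sigma\omega\big)\tag{21}$$
has a solution.

If it has none, take $w=u_1$ and $\tau=t_1$. Then (14) holds. By (20), $w\in S_g(\alpha)$, while $S_g(\alpha+\sigma\omega)$ does not meet $B(w,r)$.

Otherwise let $w$ solve (21), and take $\tau=t_1+\mu\|w-u_1\|$. Again (14) holds, and now $w\in S_g(\alpha+\sigma\omega)$. By (18), $w\ne u_1$, so $\tau>t_1$. Suppose that $u\in S_g(\alpha)\cap B(w,r)$, and put $t=\tau+\mu\|u-w\|$. Then
$$t_1<t\le3\mu r,\qquad\mu\|u-u_1\|\le t-t_1,\qquad\mu\|u-u_0\|\le t.$$
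By (20), $(u,t)$ is an element of $\Gamma_z$ strictly above $(u_1,t_1)$, which is impossible.

In both cases one of the sets $S_g(0)$, $S_g(\omega)$ contains $w$, and the other misses $B(w,r)$. □

**Proof of Theorem 4.1.** By Theorem 3.1, (4) and (5), it suffices to prove $\rho(s)\le1/\ell(s)$ when $\ell(s)>0$.

If $S(q)=\emptyset$ for some $q\in B_s$, the constant perturbation $g=-q$ shows that $\rho(s)=0$. In case (a) the same is true if $c(q)=+\infty$ for some $q\in B_s$. In all other situations (H$_s$) and (T) hold.

Fix $1/\ell(s)<\lambda<\mu<\mu'$, and take $q,v,d,t_k,u_k,\delta_k$ from Lemma 6.3. Choose $r_k>0$ with
$$3\mu r_k\le d-t_k,\qquad8\mu r_k\le(\mu-\lambda)\delta_k.\tag{22}$$
Then choose $\varepsilon_k>0$ with
$$2\sum_k\frac{\varepsilon_k}{r_k}\le\mu'-\mu,\qquad2\sup_k\varepsilon_k<s-\max\{\|q\|,\|q+dv\|\}.\tag{23}$$
By (11), Lemma 6.4 applies with $u_k$, $q+t_kv$, $r_k$, $\varepsilon_k$ in place of $u_0$, $p_0$, $r$, $\varepsilon$. It provides $\omega_k,\beta_k,w_k,\tau_k$. By (14), $B(w_k,r_k)\subset B(u_k,3r_k)$.

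We join the local perturbations by an infimum of cones, as in McShane's extension formula. Put
$$\varphi(u)=\min\Big\{d,\ \inf_j\big(t_j+\tau_j+\mu\|u-w_j\|\big)\Big\}.$$
This function is $\mu$-Lipschitz, with values in $[0,d]$.

Let $u\in B(w_k,r_k)$. The term with $j=k$ is at most $t_k+3\mu r_k\le d$. For $j\ne k$, (11) gives $t_j\ge t_k-\lambda\|u_j-u_k\|$. Together with (14) and (22), this yields
$$t_j+\tau_j+\mu\|u-w_j\|\ge t_j+\mu\|u-u_j\|\ge t_k+(\mu-\lambda)\delta_k-3\mu r_k\ge t_k+5\mu r_k.$$
Consequently
$$\varphi(u)=t_k+\tau_k+\mu\|u-w_k\|\quad\text{on }B(w_k,r_k).\tag{24}$$

Let $\chi_k(u)=\min\{1,(4-\|u-u_k\|/r_k)^+\}$. This function is $(1/r_k)$-Lipschitz, equals $1$ on $B(u_k,3r_k)$, and vanishes outside $B(u_k,4r_k)$. The latter balls are pairwise disjoint, because $r_k<\delta_k/8$. Define
$$g(u)=-q-\varphi(u)v+\sum_k\chi_k(u)\beta_k.$$
By (23), $\|g\|_\infty<s$ and $\operatorname{Lip}g\le\mu'$. By (24), $g$ has the form (15) on each $K\cap B(w_k,r_k)$. Hence
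$$\frac{\operatorname{hausd}[S_g(0),S_g(\omega_k)]}{\|\omega_k\|}\ge\frac{r_k}{\varepsilon_k}\to+\infty.$$
The radii $r_k$ are bounded, so $\omega_k\to0$. Thus $Q+g\in IC$ and $\rho(s)\le\mu'$. Since $\mu'$ can be taken arbitrarily close to $1/\ell(s)$, the proof is complete. □

**Proof of Theorem 4.2.** Theorem 4.1(b) shows that (i) implies (ii).

If (i) fails, some set $\Omega\cap B_\varepsilon$ annihilates a unit vector $x\in X$. Choose $x^*\in X^*$ with $\|x^*\|=\langle x^*,x\rangle=1$, and put $K=\mathbb Rx$, $A(tx)=tx^*$. Then $S(p)=\{\langle p,x\rangle x\}$. So (C) holds, $c\equiv1$ and $R(Q)=1$.

Let $g$ be bounded and Lipschitz. For $p\in\Omega\cap B_\varepsilon$ we have
$$S_g(p)=\{tx:t+\langle g(tx),x\rangle=0\}.$$
This set does not depend on $p$, and it is nonempty by the intermediate value theorem. Thus $Q+g\in WC$, and $\operatorname{dist}(Q,IC)=+\infty$. □

**Proof of Theorem 5.1.** Write $\kappa=\operatorname{cond}Q=c(0)$.

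Let $Q+g\in D_Q$ with $\lambda=\operatorname{Lip}g<1/\kappa$. Choose $a>\kappa$ with $a\lambda<1$, and $s>0$ such that $\ell(s)<a$ and $S$ has closed values on $B_s$. If $u_0\in S_g(p)$, then $\|p-g(u_0)\|\le\|p\|+\lambda\|u_0\|$. Since $Q+g$ is centered, this tends to $0$ with $p$, uniformly in $u_0$. So the second condition in (8) holds for all small $p,p'$, and Lemma 6.1 gives $Q+g\in WC$. This proves the lower bound, and it settles the case $\kappa=0$.

Now let $\kappa>0$. We place perturbations on disjoint balls accumulating at $0$, a device used for the radius theorems in [6, 7]. Here we must also keep the perturbed problem centered.

Fix $1/\kappa<\lambda<\mu$. Choose $s$ and $a$ such that $\ell(s)<a<+\infty$ and $S$ has closed values on $B_s$, and let $0<\varepsilon<s/2$. As $S(0)=\{0\}$,
$$\|u\|\le a\|p\|\quad\text{for }p\in B_s,\ u\in S(p).\tag{25}$$
Apply Lemma 6.3 on balls with radii tending to $0$, and each time select one nonzero point among those it provides. We obtain $p_k\to0$, nonzero $x_k\in S(p_k)$, unit vectors $v_k$ and numbers $T_k>0$ with
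$$\lambda\operatorname{dist}[x_k,S(p_k+tv_k)]\ge t\quad\text{for }0\le t\le T_k.\tag{26}$$
By (25) we may assume that $\|x_{k+1}\|\le\|x_k\|/3$. The balls $U_k=B(x_k,\|x_k\|/2)$ are then pairwise disjoint. Choose $r_k>0$ with
$$\mu r_k\le\min\{\varepsilon,T_k/2\},\qquad(1+2a\mu)r_k<\|x_k\|/2,$$
and put
$$\psi_k(u)=\mu(r_k-\|u-x_k\|)^+,\qquad g=\sum_k\psi_kv_k.$$
Then $\|g\|_\infty\le\varepsilon$ and $\|g(u)\|\le\|u\|/(2a)$. In particular $g(0)=0$.

If $u\in B(x_j,r_j)$ and $u'\in B(x_k,r_k)$ with $j\ne k$, then $r_j+r_k\le\|x_j-x_k\|$ gives $\psi_j(u)+\psi_k(u')\le\mu\|u-u'\|$. Any other pair of points involves at most one function $\psi_k$. Hence $\operatorname{Lip}g\le\mu$.

*The problem $Q+g$ is ill-conditioned.* Put $y_k=p_k+\mu r_kv_k$. Then $y_k\to0$ and $x_k\in S_g(y_k)$. If $0<t\le\mu r_k$ and $u\in S_g(y_k+tv_k)\cap B(x_k,r_k)$, then
$$u\in S\big(p_k+(t+\mu\|u-x_k\|)v_k\big).$$
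This contradicts (26). So $\operatorname{hausd}[S_g(y_k),S_g(y_k+tv_k)]\ge r_k$ for all small $t>0$, and $Q+g\in IC$.

*The problem $Q+g$ is centered.* Let $\|p\|<s/2$. The set $S_g(p)$ is closed by (2), because $g$ is continuous and $S$ has closed graph over $B_s$. By (25), its elements satisfy $\|u\|\le a\|p\|+\|u\|/2$, that is, $\|u\|\le2a\|p\|$.

To see that it is nonempty, take $u_0\in S(p)$. If $g(u_0)=0$, then $u_0\in S_g(p)$. Otherwise $u_0\in B(x_k,r_k)$ for some $k$. By Lemma 6.2, the closed set
$$\Gamma=\{(u,t):0\le t\le\psi_k(u),\ u\in S(p-tv_k)\}$$
has a maximal element $(u,t)$ above $(u_0,0)$ in the $(1/a)$-order.

Suppose that $t<\psi_k(u)$. For small $\theta>0$ there is $u'\in S(p-(t+\theta)v_k)$ with $\|u'-u\|\le a\theta$. By continuity of $\psi_k$ we then have $(u',t+\theta)\in\Gamma$, contrary to maximality. Hence $t=\psi_k(u)$. Moreover $\|u-x_k\|\le at+r_k\le(1+a\mu)r_k$, so $u\in U_k$ and $g(u)=tv_k$. Thus $u\in S_g(p)$.

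We have found $Q+g\in IC\cap D_Q$ at distance at most $\mu+\varepsilon$ from $Q$. Letting $\mu\downarrow1/\kappa$ and $\varepsilon\downarrow0$ completes the proof. □

**Proof of Corollary 5.2.** Every member of $Z^*$ is centered. Its operator vanishes at $0$, since the point $0$ solves (1) both for $p=0$ and for $p$ equal to the value of the operator at $0$. Hence $Z^*\subset D_Q$.

By Theorem 5.1 it remains to show that every $Q+g\in D_Q$ with $g$ Lipschitz belongs to $Z^*$. For $u\in K$ near $0$, continuity places both $A(u)$ and $A(u)+g(u)$ in the interior of $\Omega$. Since $(A(u)+N(u))\cap\Omega$ is a singleton and $N(u)$ is a cone, we have $N(u)=\{0\}$. Thus $S_g^{-1}(u)=\{A(u)+g(u)\}\subset\Omega$. As $Q+g$ is centered, all three conditions defining $Z^*$ hold for every small $\delta^*$. □
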